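# DISTRIBUTED LMMSE ESTIMATION WITH SUBQUADRATIC COMMUNICATION IN DENSELY CORRELATED SENSOR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $J$ sensors seeks the weights of the linear minimum mean-square error (LMMSE) estimator of a scalar signal. Each sensor has one observation and knows only its own row of a dense covariance matrix. Existing solvers exchange on the order of $J^2$ numbers or more. We show that this cost can be avoided, because every cross-covariance is known at two sensors. Suppose that the noise covariance has bounded condition number, and that the signal-to-noise ratio and inverse accuracy are polynomial in $J$. Up to logarithmic factors, a deterministic algorithm then needs $J^{23/12}$ bits on any network of polylogarithmic diameter. On the square grid it needs $J^{24/25}$ bits per sensor. We also bound all protocols with a prearranged schedule from below. If each cross-covariance is known at only one sensor, $\Omega(J^2)$ bits are necessary on every network, even at constant accuracy. If it is known at both, $\Omega(J^{3/2})$ bits are necessary for excess mean-square error $1/J$. On narrow grids the upper and lower bounds agree up to logarithms.

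## 1. INTRODUCTION

In-network estimation aims to reproduce a centralized estimator at less cost than collecting all the information in one place. Once each sensor knows its own LMMSE weight, an estimate is a single sum, computed with $O(J)$ messages. With correlated observations the difficulty lies in finding the weights, which involve the inverse covariance matrix. The algorithm of [3] takes inverse covariance information as given. Schizas, Giannakis and Ribeiro [1] (see also [2]) assume only that each sensor knows its rows of the covariance matrix, and carry out the inversion in the network. They point out that the cost of acquiring inverse covariance information is an open question.

Their D-LMMSE algorithm has every sensor exchange a vector as long as the whole data set. The same holds for later consensus-based equation solvers [4]. With dense matrices, the usual implementations of Jacobi and conjugate gradient iterations also make each sensor receive or emit about $J$ numbers. For general linear systems with distributed equations, the known bit complexity is at least quadratic in the dimension [5, 6]. Symmetry has been used to save constant factors in matrix computations, e.g., [7]. Graph sketches [8] give larger savings for Laplacian matrices, but do not apply to general covariances. We know of no earlier $o(J^2)$ bound for dense covariances, even for well-conditioned ones on a complete network.

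We study the cost of the inverse covariance information that the estimator actually needs, namely its weights. Our contributions are:

i) a code that multiplies any symmetric matrix by a vector exactly, using $O(J^{11/12})$ symbols per sensor, plus the traffic of a backbone;

ii) LMMSE algorithms that are truly subquadratic under well-conditioned noise, both on networks of small diameter and on the planar grid;

iii) a proof that no subquadratic algorithm exists when each cross-covariance is held by only one sensor; and

iv) an $\Omega(J^{3/2})$ lower bound at accuracy $1/J$, so that finding the weights is polynomially more expensive than using them.

The code combines Reed's decoding identity [9] with Reed–Solomon checks. Its design was suggested by the multiparty protocols of [10], by interference alignment and its use in storage repair [11, 12], and by the separate treatment of atypical Hamming distances in proofs of matrix non-rigidity [13, 14].

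Section 2 sets up the problem. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 evaluates message lengths at finite sizes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

The sensors are the vertices of an undirected graph known to all of them. Sensor $j$ observes a scalar $x_j$. The signal $s$ and the vector $\mathbf x=(x_j)_{j=1}^J$ have zero mean, and $E[s^2]=1$. Define

$$\mathbf C:=E[\mathbf x\mathbf x^T],\qquad \mathbf c:=E[\mathbf xs],\qquad \mathbf N:=\mathbf C-\mathbf c\mathbf c^T .$$

Thus $\mathbf N$ is the covariance of the noise $\mathbf x-\mathbf cs$. The LMMSE estimator is $\mathbf a_*^T\mathbf x$, where

$$\mathbf a_*=\mathbf C^{-1}\mathbf c=\frac{\mathbf z_*}{1+\mathbf c^T\mathbf z_*},\qquad \mathbf z_*:=\mathbf N^{-1}\mathbf c. \tag{1}$$

Each sensor $j$ must output a weight $a_j$, such that the excess mean-square error satisfies

$$E(s-\mathbf a^T\mathbf x)^2-E(s-\mathbf a_*^T\mathbf x)^2=(\mathbf a-\mathbf a_*)^T\mathbf C(\mathbf a-\mathbf a_*)\le\epsilon\le\tfrac12. \tag{2}$$

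Sensor $j$ always knows $c_j$ and $C_{jj}$. For the other entries we distinguish two scenarios.

**(s1)** Sensor $j$ knows row $j$ of $\mathbf C$, as in [1]. Hence both $i$ and $j$ know $C_{ij}$.

**(s2)** For $i\ne j$, only one of the sensors $i,j$ knows $C_{ij}$. The assignment of owners is arbitrary, fixed and public.

We assume the following.

**(a1)** The graph is connected.

**(a2)** $\mathbf I\preceq\mathbf N\preceq\kappa\mathbf I$ for a known $\kappa$, and $\|\mathbf c\|\le J^{p_0}$ for a fixed constant $p_0\ge0$.

No sparsity, decay or low-rank structure is imposed on $\mathbf N$.

At each step of a *protocol*, one sensor sends one bit to a neighbor. The order in which links are used is prearranged. Bits and outputs may be any measurable functions of the sensor's input, the bits it has received, and a common random seed. On every input satisfying (a2), the outputs must satisfy (2) with probability at least $2/3$. The *cost* is the total number of bits sent over all links.

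Put $P:=J\kappa/\epsilon$ and $\Lambda:=\log_2P$. The notation $\tilde O$ hides fixed powers of $\Lambda$, and $H$ is the binary entropy function. We treat links as error-free. Our algorithms also run over binary symmetric or Gaussian links of fixed positive capacity: repeating each bit $O(\Lambda)$ times makes the probability of any error at most $1/P$.

## 3. SUBQUADRATIC DISTRIBUTED LMMSE

The expensive step of an iterative solver is a product $\mathbf M\mathbf w$ with a dense matrix. The owner of a row could receive all of $\mathbf w$, or could transmit the entire row. The owner of a column could transmit a multiple of the entire column. Each option costs about $J$ symbols per sensor. We show that row owners and column owners together can do much better.

### 3.1. Splitting a Product Between Rows and Columns

For integers $0\le\tau<d\le v$ and $n\le2^v$, define

$$n_0:=2^{v-d}\sum_{r>\tau}\binom dr,\qquad n_1:=\sum_{r\le d}\binom vr,\qquad n_2:=\left\lceil\frac{n}{\binom vd}\right\rceil\sum_{r\le\tau}\binom vr. \tag{3}$$

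**Lemma 1** *Let $q>2^v$ be prime. Let $\mathbf M$ be any matrix over $\mathbb F_q$ with at most $n$ rows and at most $n$ columns. There are messages*

- *$\boldsymbol\alpha_i\in\mathbb F_q^{n_0}$, depending only on row $i$, and*
- *$\boldsymbol\beta_u\in\mathbb F_q^{n_2}$, depending only on column $u$ and on at most $n_1$ prescribed entries of $\mathbf w$,*

*and maps $\Phi_i,\Psi_u$ independent of $\mathbf M$, such that for every $\mathbf w$*

$$\mathbf M\mathbf w=\sum_i\Phi_i(\boldsymbol\alpha_i,\mathbf w)+\sum_u\Psi_u(\boldsymbol\beta_u). \tag{4}$$

*All these quantities are computable in time polynomial in $2^v$ and $\log q$.*

*Proof.* Pad $\mathbf M$ and $\mathbf w$ with zeros, and label the columns by the points $u\in\{0,1\}^v$. Choose distinct elements $\xi_u\in\mathbb F_q$. Divide the rows into groups of $\binom vd$, padding the last group with zero rows. The groups are treated separately. Label the rows of a group by the vectors $i\in\{0,1\}^v$ of Hamming weight $d$. Padded rows and columns will have zero messages.

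For $y\in\{0,1\}^v$, let $F_i(y)$ be the set of points that agree with $y$ outside the support of $i$. For each $i$, these sets partition the cube into $2^{v-d}$ faces of size $2^d$. Define the partial products

$$V_i(y):=\sum_{u\in F_i(y)}M_{iu}w_u .$$

For every row $l$ of the group,

$$(\mathbf M\mathbf w)_l=2^{-d}\sum_y(-1)^{l\cdot y}\sum_i(-1)^{i\cdot y}V_i(y). \tag{5}$$

Indeed, if $i\ne l$, some coordinate belongs to the support of $i$ but not to that of $l$. Flipping this coordinate of $y$ preserves $V_i(y)$ and reverses the sign, so the terms for this $i$ cancel. If $i=l$, each product $M_{lu}w_u$ occurs $2^d$ times with a plus sign. Since $q$ is odd, (5) follows.

Let $r_0:=\sum_{r>\tau}\binom dr$. The message $\boldsymbol\alpha_i$ consists of the checks

$$\sigma_{i,F,t}:=\sum_{u\in F}M_{iu}\,\xi_u^{\,t},\qquad 0\le t<r_0, \tag{6}$$

for each of the $2^{v-d}$ faces $F$ of row $i$. These are $n_0$ symbols.

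Exactly $r_0$ points $u\in F_i(y)$ lie at Hamming distance $|u-y|>\tau$ from $y$. Let $g_{i,y}(\xi)=\sum_{t<r_0}g_{i,y,t}\xi^t$ be the polynomial with $g_{i,y}(\xi_u)=w_u$ at those points. Then

$$V_i(y)=\sum_{t<r_0}g_{i,y,t}\,\sigma_{i,F_i(y),t}+\sum_{\substack{u\in F_i(y)\\|u-y|\le\tau}}M_{iu}\big(w_u-g_{i,y}(\xi_u)\big). \tag{7}$$

The first sum is determined by $\boldsymbol\alpha_i$ and $\mathbf w$. To supply the second, column $u$ sends one symbol for each $y$ with $|u-y|\le\tau$:

$$Z_{u,y}:=\sum_{i:\,u\in F_i(y)}(-1)^{i\cdot y}M_{iu}\big(w_u-g_{i,y}(\xi_u)\big). \tag{8}$$

Over all row groups these are at most $n_2$ symbols, and they form $\boldsymbol\beta_u$. Every face in (8) contains $u$, and hence lies within distance $d$ of $u$. So (8) involves only the $n_1$ entries of $\mathbf w$ in that ball, which is the same for all groups.

Substituting (7) into (5) gives

$$(\mathbf M\mathbf w)_l=2^{-d}\sum_y(-1)^{l\cdot y}\Big[\sum_i(-1)^{i\cdot y}\sum_{t<r_0}g_{i,y,t}\sigma_{i,F_i(y),t}+\sum_{u:\,|u-y|\le\tau}Z_{u,y}\Big].$$

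This has the form (4). Only interpolation and sums of polynomial length were used. ∎

The saving comes from a gap between two scales. Two points of a face typically differ in $d/2$ coordinates, so few checks are needed when $\tau$ is well above $d/2$. Yet a ball of radius $\tau$ has far fewer points than a group has rows when $\tau$ is well below $d\le v/2$.

Specifically, take $v=\lceil\log_2n\rceil$, $d=\lfloor\delta v\rfloor$ and $\tau=\lfloor\theta v\rfloor$, with $\delta/2<\theta<\delta\le1/2$. The entropy estimates for binomial coefficients give

$$n_0\le n^{1-\delta+\delta H(\theta/\delta)+o(1)},\quad n_1\le n^{H(\delta)+o(1)},\quad n_2\le n^{1-H(\delta)+H(\theta)+o(1)}. \tag{9}$$

For $(\delta,\theta)=(0.3,0.24)$ the three exponents are below $0.9166$, $0.8813$ and $0.9138$, respectively. Therefore

$$n_0+n_1+n_2=O(n^{11/12}). \tag{10}$$

### 3.2. The Algorithm

Because (4) is a sum of single-sensor contributions, it can be decoded at many places and added up in transit. The decoders play a role similar to that of the bridge sensors in [1].

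**Definition 1** *A backbone is a nonempty set $\mathcal T$ of sensors that induces a connected subgraph. Its access cost is $D:=\sum_j\operatorname{dist}(j,\mathcal T)$.*

**Proposition 1** *Assume (s1), (a1) and (a2). Fix any backbone and any parameters in (3) with $n=J$ and $v=\lceil\log_2J\rceil$. A deterministic protocol achieves (2) at cost*

$$O\Big(\Lambda\,n_0D+\sqrt\kappa\,\Lambda^2\big[J|\mathcal T|+(n_1+n_2)D\big]\Big). \tag{11}$$

*In particular, the cost can be made $\tilde O\big(\sqrt\kappa\,(J|\mathcal T|+J^{11/12}D)\big)$.*

*Proof.* Let $\eta=2^{-\lceil A_0\Lambda\rceil}$, where $A_0$ is a sufficiently large constant. Below, exponents written $O(1)$ do not depend on $A_0$. All sensors round their inputs to multiples of $\eta$ by the same rule, obtaining $\tilde{\mathbf C}$ and $\tilde{\mathbf c}$. The integer matrix $\mathbf M=\tilde{\mathbf C}/\eta$ is symmetric. Thus sensor $j$ knows both row $j$ and column $j$ of $\mathbf M$.

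*Products.* We will multiply $\mathbf M$ by integer vectors whose entries are at most $P^{O(1)}/\eta$ in magnitude. Choose a prime $q>2^v$ exceeding twice the largest possible magnitude of an entry of the product, with $\log q=O(\Lambda)$. The product modulo $q$ then determines the integer product.

Fix a rooted spanning tree of $\mathcal T$. Attach each sensor to a nearest backbone node, called its bridge. Initially each sensor $j$ sends $\boldsymbol\alpha_j$ to its bridge and $\tilde c_j$ to the root. This takes $O(n_0D+J|\mathcal T|)$ symbols. A product with a vector $\mathbf w$ held at the root proceeds as follows.

1. The root spreads $\mathbf w$ over the tree.
2. Each sensor $j$ gets its $n_1$ prescribed entries from its bridge, and returns $\boldsymbol\beta_j$.
3. Each bridge adds $\Phi_j(\boldsymbol\alpha_j,\mathbf w)+\Psi_j(\boldsymbol\beta_j)$ over its attached sensors.
4. These vectors are summed along the tree toward the root.

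By (4) the root obtains $\mathbf M\mathbf w$ exactly. The traffic is at most $2J|\mathcal T|+(n_1+n_2)D$ symbols.

*Iteration.* Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\mathbf z(-1)=\mathbf z(0)=\mathbf 0$. The root runs the heavy-ball recursion [15] with $\tilde{\mathbf c}$ and $\tilde{\mathbf C}-\tilde{\mathbf c}\tilde{\mathbf c}^T$, rounding every iterate to multiples of $\eta$. Each step takes one product. In terms of the unrounded inputs, the recursion reads

$$\mathbf z(k+1)=\mathbf z(k)+(1-\varrho)^2[\mathbf c-\mathbf N\mathbf z(k)]+\varrho^2[\mathbf z(k)-\mathbf z(k-1)]+\mathbf f(k), \tag{12}$$

where $\|\mathbf f(k)\|\le\eta P^{O(1)}(1+\|\mathbf z(k)\|)$.

For an eigenvalue $\lambda\in[1,\kappa]$ of $\mathbf N$, we have $|1+\varrho^2-(1-\varrho)^2\lambda|\le2\varrho$. Both characteristic roots of the corresponding scalar recursion therefore have modulus $\varrho$. Its impulse response is at most $(k+1)\varrho^k$ in magnitude, and $\sum_k(k+1)\varrho^k=(1-\varrho)^{-2}\le\kappa$. Hence

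$$\|\mathbf z(k)-\mathbf z_*\|\le(2k+1)\varrho^k\|\mathbf z_*\|+\kappa\max_{t<k}\|\mathbf f(t)\|. \tag{13}$$

Since $\|\mathbf z_*\|\le J^{p_0}$, induction gives $\|\mathbf z(k)\|\le(2\kappa+1)J^{p_0}+1$ for large $A_0$. This justifies the choice of $q$.

Next, $\varrho\le1-1/\sqrt\kappa$. After $O(\sqrt\kappa\Lambda)$ steps, (13) thus gives $\|\mathbf z-\mathbf z_*\|\le\eta P^{O(1)}$. The root forms $\mathbf a=\mathbf z/(1+\tilde{\mathbf c}^T\mathbf z)$, rounds it, and delivers $a_j$ to sensor $j$. We have $1+\mathbf c^T\mathbf z_*\ge1$ and $\|\mathbf C\|\le P^{O(1)}$. By (1), the excess error is at most $\eta^2P^{O(1)}\le\epsilon$.

Each symbol has $O(\Lambda)$ bits, which proves (11). The last assertion follows from (10). ∎

**Corollary 1** *Assume (s1), (a1) and (a2). The following costs are achievable.*

*(i) $\tilde O\big(\sqrt\kappa\,(BJ+J^{23/12})\big)$, if there are $B$ bridge sensors such that every other sensor has a bridge neighbor.*

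*(ii) $\tilde O\big(\sqrt\kappa\,R\,(J^2/\Delta+J^{23/12})\big)$, if every ball of radius $R\ge1$ contains at least $\Delta$ sensors. In particular:*

- *$\tilde O(\sqrt\kappa\,J^{23/12})$ for polylogarithmic diameter;*
- *$\tilde O(\sqrt\kappa\,J^{47/24})$ on the square grid;*
- *$\tilde O(\sqrt\kappa\,J^2/W)$ on a $W\times(J/W)$ grid with $W\le J^{1/24}$.*

*(iii) $J^{2-\Omega(1)}$, if the diameter is $J^{o(1)}$, $\kappa\le\sqrt J$ and $\epsilon\ge J^{-O(1)}$.*

*Proof.* Suppose every sensor is within $\rho$ hops of a set $S$. Joining members of $S$ whose distance is at most $2\rho+1$ gives a connected graph on $S$. Hence there is a backbone with $|\mathcal T|\le(2\rho+1)|S|$ and $D\le\rho J$. Taking $\rho=1$ proves (i).

For (ii), let $S$ be a maximal set with pairwise distances exceeding $2R$. Then $|S|\le J/\Delta$, and we may take $\rho=2R$. For polylogarithmic diameter, let $R$ be the diameter and $\Delta=J$. On the two grids take $R=\lceil J^{1/24}\rceil$ and $R=W$, respectively, with $\Delta\ge R^2/2$.

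For (iii), use a one-node backbone, so that $D\le J^{1+o(1)}$. Take $\delta=1/5$ and $\theta$ slightly above $1/10$. The first exponent in (9) is below $1$. The other two are below $3/4$, because $H(1/5)<0.722$ and $1-H(1/5)+H(1/10)<0.748$. Now apply (11) with $\sqrt\kappa\le J^{1/4}$. ∎

Backbone nodes in Proposition 1 still handle vectors of length $J$. On the grid even this can be avoided.

**Proposition 2** *Under (s1) and (a2), on the square grid, a deterministic protocol achieves (2) with every sensor sending and receiving $\tilde O(\sqrt\kappa\,J^{24/25})$ bits, relayed traffic included.*

*Proof.* Let $h=\lceil J^{1/25}\rceil$, and divide the grid into $h$ horizontal bands of nearly equal height. For an ordered pair of bands $(p,p')$, the rows of the block $\mathbf M_{pp'}$ are known in band $p$. Its columns are known in band $p'$. Give this block a backbone consisting of:

- the sensors of the two bands whose horizontal coordinate is congruent to $p+p'$ modulo $h$;
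- one full horizontal line in each of the two bands;
- one full vertical line of the grid.

This set is connected. Since $2h^2\le\sqrt J/2$ for large $J$, different pairs can be given different full lines. Each sensor then lies in at most four backbones. Each sensor of the two bands is within $h$ horizontal hops of the pair's backbone.

Apply Lemma 1 and the product procedure above to each block, with $n=O(J/h)$. The input entries are first collected from band $p'$. The output entries are afterward delivered to band $p$, where each sensor adds its $h$ results.

Each backbone link carries $O(J/h)$ symbols per block that uses it. For access traffic, a sensor relays for $O(h)$ sensors, each of which takes part in $2h-1$ blocks. By (10), its total load per product is

$$O\big(J/h+h^2(J/h)^{11/12}\big)=O(J^{24/25}).$$

Finally, run (12) with entry $j$ kept at sensor $j$. The only other global quantity is $\tilde{\mathbf c}^T\mathbf z$, which is summed and redistributed over a spanning tree. The error analysis is unchanged. ∎

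By comparison, D-LMMSE [1] sends $J+1$ numbers over every active link in each iteration. In Proposition 2, for bounded $\kappa$ and $\epsilon\ge J^{-O(1)}$, a sensor's traffic over the whole computation is a vanishing fraction of one such message.

## 4. LOWER BOUNDS

We now show that double knowledge of the entries is necessary for a subquadratic cost, and that it cannot bring the cost down to linear.

**Proposition 3** *There is an absolute constant $\epsilon_0>0$ such that, for $\kappa=4$ and all sufficiently large $J$, every protocol has the following cost.*

*(i) $\Omega(J^{3/2})$ under (s1), on every network, if $\epsilon\le1/J$.*

*(ii) $\Omega(J^2)$ under (s2), on every network and for every assignment of owners, if $\epsilon\le\epsilon_0$.*

*(iii) $\Omega(J^2/W)$ under (s1), on a $W\times(J/W)$ grid with $W\le\sqrt J$, if $\epsilon\le\epsilon_0$.*

Call the sequence of bits that a sensor sends and receives, marked by direction, its *view*. We prove (i) and (ii) in a stronger model. A referee who sees all transmitted bits may choose the next link, while each sensor acts on its input, its view and the seed.

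We need an anti-concentration lemma, whose proof follows Sherstov's method for the gap-Hamming problem [16]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^K$, and put $\varphi:=2^{-65}$. A unit vector $\mathbf e$ is *exceptional* for a set $\mathcal S$ if, for some $t$,

$$\gamma\big(\{\mathbf g:|\mathbf e^T\mathbf g-t|\le\varphi\}\ \big|\ \mathcal S\big)>1/16. \tag{14}$$

**Lemma 2** *There is an absolute $\omega>0$ such that the following holds for large $K$. If $\gamma(\mathcal S)\ge e^{-\omega K}$, a uniform unit vector is exceptional for $\mathcal S$ with probability at most $e^{-\omega K}$.*

*Proof.* Consider any fixed subspace of dimension at most $K/4$. By concentration on the sphere, a uniform unit vector is within distance $1/2$ of it with probability at most $e^{-\omega K}$, for a suitable $\omega\le1/8$.

If the lemma fails, we can therefore choose $r=\lfloor K/4\rfloor$ exceptional vectors successively, each at distance at least $1/2$ from the span of the preceding ones. Consider their slabs in (14). Under $\gamma(\cdot|\mathcal S)$, the expected number of slabs containing $\mathbf g$ exceeds $r/16$. So $\mathbf g$ belongs to at least $r/32$ of them with probability at least $1/32$.

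Under $\gamma$, each inner product has conditional variance at least $1/4$ given the preceding ones. Its conditional density is therefore below one. Any specified $m$ slabs thus contain $\mathbf g$ with probability at most $(2\varphi)^m$. Summing over subsets of slabs gives

$$\gamma(\mathcal S)/32\le2^r(2\varphi)^{r/32}=2^{-r}.$$

For large $K$ this contradicts $\gamma(\mathcal S)\ge e^{-K/8}$. ∎

*Proof of Proposition 3, parts (i) and (ii).* We may take $\epsilon=1/J$ in (i) and $\epsilon=\epsilon_0$ in (ii).

*Step 1: the inputs.* Let $n=\lfloor J/2\rfloor$, and designate $n$ row sensors and $n$ column sensors. A leftover sensor has variance $3$ and is uncorrelated with everything. Let $\mathbf w$ be uniform on the unit sphere of $\mathbb R^n$. We choose a random $n\times n$ matrix $\mathbf M$ independent of $\mathbf w$, a set of $n'\ge n/3$ *active* rows, and a set $O_i$ of $K$ columns for each active row $i$.

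- In (i), $\mathbf M$ has independent standard Gaussian entries, all rows are active, and $K=\lceil\sqrt n\rceil$. All $O_i$ equal one set $O$, chosen in Step 3.
- In (ii), exchange the two classes if necessary, so that row sensors own at least half of the row–column pairs. At least $n/3$ rows then own $K=\lceil n/4\rceil$ or more of these entries. Make these rows active, and let $O_i$ be $K$ positions owned by row $i$. Those entries are independent standard Gaussians. All other entries of $\mathbf M$ are zero.

By standard Gaussian concentration bounds [17], there is an absolute $A$ such that, with probability $1-o(1)$,

$$\|\mathbf M\|\le A\sqrt n,\qquad \|\mathbf w_{O_i}\|^2\ge K/(4n)\quad\text{for all active }i. \tag{15}$$

Set $\lambda=\epsilon^{1/6}$, $\mu=\lambda/(A\sqrt n)$, and

$$\mathbf C=3\mathbf I+\mu\begin{bmatrix}\mathbf 0&\mathbf M\\\mathbf M^T&\mathbf 0\end{bmatrix},\qquad \mathbf c=\begin{bmatrix}\mathbf 0\\\mathbf w\end{bmatrix}.$$

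Under (15), $2\mathbf I\preceq\mathbf C\preceq4\mathbf I$, so (a2) holds with $\kappa=4$. Extend the protocol arbitrarily to all other inputs and views.

*Step 2: the weights reveal inner products.* The Neumann series shows that the row part of $\mathbf a_*$ is within $\lambda^3/72$ of $-\mu\mathbf M\mathbf w/9$. If (2) holds, then $\|\mathbf a-\mathbf a_*\|\le\lambda^3/\sqrt2$. The numbers $y_i=-9a_i/\mu$ at the row sensors then satisfy

$$\|\mathbf y-\mathbf M\mathbf w\|\le9A\epsilon^{1/3}\sqrt n .$$

All but $n/12\le n'/4$ of them have error at most $32A\epsilon^{1/3}$.

Round $y_i$ to the nearest multiple of $1/n$ in $[-n,n]$, and append the result to the view of sensor $i$. Let $\mathbf g_i\in\mathbb R^K$ be row $i$ restricted to $O_i$, and let $\mathbf e_i=\mathbf w_{O_i}/\|\mathbf w_{O_i}\|$. From the rounded $y_i$, subtract the contribution of the entries outside $O_i$, and divide by $\|\mathbf w_{O_i}\|$. Call the result $t_i$.

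Under (2) and (15), at least $3n'/4$ active rows are *accurate*, meaning that $|\mathbf e_i^T\mathbf g_i-t_i|\le\varphi$. Indeed, their errors are at most

$$2\sqrt{n/K}\,\big(32A\epsilon^{1/3}+1/n\big).$$

This tends to zero in (i), and is below $\varphi$ in (ii) if $\epsilon_0$ is small enough.

*Step 3: consequences of a small cost.* Suppose the cost is at most $\zeta nK$, where $\zeta>0$ is a small constant. Call a view *light* if it contains at most $24\zeta K$ communicated bits. Each bit occurs in two views, so at least $3n'/4$ active rows have light views. Consequently,

$$\Pr[\text{at least }n'/2\text{ active rows are light and accurate}]\ge2/3-o(1). \tag{16}$$

In case (i), consider $\lfloor n/K\rfloor$ disjoint groups of $K$ column sensors. One group sends at most $2\zeta K^2\le4\zeta n$ bits in expectation. Let it be $O$. If $\zeta\le1/80$, this group sends at most $n/2$ bits with probability at least $0.9$.

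*Step 4: contradiction.* Condition on the seed and on all entries of $\mathbf M$ outside the sets $O_i$. For a view $\nu$, let $\mathcal S_{i,\nu}\subseteq\mathbb R^K$ consist of the $\mathbf g_i$ consistent with $\nu$. That is, given the received bits in $\nu$, sensor $i$ would produce the sent bits and rounded output in $\nu$. These sets do not depend on $\mathbf w$.

For small $\zeta$ and large $n$, the number of pairs $(i,\nu)$ with $\nu$ light is at most

$$n\,4^{24\zeta K+1}(2n^2+1)\le e^{\omega K/2}.$$

Call $\mathcal S_{i,\nu}$ *small* if its measure is below $e^{-\omega K}$. By union bounds and Lemma 2, the following hold with probability $1-o(1)$:

- no $\mathbf g_i$ belongs to a small set $\mathcal S_{i,\nu}$ with $\nu$ light;
- no $\mathbf e_i$ is exceptional for a non-small set $\mathcal S_{i,\nu}$ with $\nu$ light.

Fix a $\mathbf w$ with the second property. In case (ii), every sensor other than the active rows now has a fixed input. In case (i), the same holds except for the group $O$. We remove this group by guessing its transmissions. For each string $\sigma\in\{0,1\}^{\lfloor n/2\rfloor}$, consider the run in which the group's transmitted bits are read successively from $\sigma$. The run stops if the string or the cost budget is exceeded.

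In any one of these runs, and in the actual run in case (ii), the inputs producing a given complete record form the product $\prod_i\mathcal S_{i,\nu_i}$. Conditional on the record, the $\mathbf g_i$ are therefore independent with laws $\gamma(\cdot|\mathcal S_{i,\nu_i})$, and the $t_i$ are fixed. By (14), a row with a light view and a non-small set is accurate with probability at most $1/16$. The probability that at least $n'/2$ such rows are accurate is at most

$$2^{n'}16^{-n'/2}=2^{-n'}.$$

In case (ii) this contradicts (16). In case (i), the actual run coincides with one of the guessed runs except on an event of probability at most $0.1$. A union bound over $\sigma$ bounds the probability in (16) by $0.1+2^{n/2-n}+o(1)$, again a contradiction.

The cost therefore exceeds $\zeta nK$, which proves (i) and (ii). ∎

*Proof of part (iii).* Let $n=\lfloor J/4\rfloor$, and match the $n$ leftmost sensors with the $n$ rightmost ones. Take $C_{jj}=3$, $C_{ij}=1$ on matched pairs, and zero elsewhere. Let $\mathbf c$ equal $\mathbf w/\sqrt n$ on the leftmost set and zero elsewhere, with $\mathbf w$ uniform in $\{\pm1\}^n$. Assumption (a2) holds with $\kappa=4$.

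The optimal weights of the rightmost set are $-\mathbf w/(8\sqrt n)$. If (2) holds with $\epsilon\le1/320$, the signs of the outputs there recover all but $n/10$ entries of $\mathbf w$.

Suppose a vertical cut separating the two sets carries at most $n/4$ bits. For a fixed seed, the right side has at most $2^{n/4}$ possible outputs. Its success probability is at most $2^{(1/4+H(0.1)-1)n}=o(1)$, a contradiction. There are $\Omega(J/W)$ such cuts, and their link sets are disjoint. ∎

Take $\kappa=4$ and $\epsilon=1/J$. On networks of polylogarithmic diameter, the optimal cost under (s1) lies between $\Omega(J^{3/2})$ and $\tilde O(J^{23/12})$. On grids of width $W\le J^{1/24}$ it is $J^2/W$ up to logarithmic factors. Under (s2) it is $\Omega(J^2)$ on all of these networks.

## 5. NUMERICAL EXAMPLES

The table evaluates (3) for one product with $n=J=2^v$. It gives exact symbol counts per sensor, excluding relaying and backbone traffic. The $n_0$ checks are sent only once, however many products follow.

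| $J$ | $(d,\tau)$ | $n_0$ | $n_1$ | $n_2$ | $(n_0+n_1+n_2)/J$ |
|---|---|---|---|---|---|
| $2^{10}$ | $(2,1)$ | 256 | 56 | 253 | 0.55 |
| $2^{20}$ | $(5,3)$ | 196,608 | 21,700 | 91,868 | 0.30 |

At these sizes the saving per product is modest, and a full solution requires several products. The results concern how the cost scales. We do not claim a practical advantage for small networks.

## 6. CONCLUSIONS

When each sensor knows its row of the covariance matrix, the network holds two copies of every cross-covariance. We showed that coding across these copies lowers the exponent of the communication needed to find LMMSE weights. For well-conditioned noise, the cost is truly subquadratic on networks of small diameter and on the planar grid, with no structural assumption on the correlations. With one copy of each entry, the cost is at least quadratic on every network.

Two questions remain open. The exponent for small-diameter networks lies between $3/2$ and $23/12$, and we have not determined it. We also do not know whether a subquadratic cost is possible for every polynomially bounded condition number. Our guarantee for those networks covers $\kappa\le\sqrt J$.
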